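# Lower bounds for likelihood-ratio-based confidence intervals for norm-constrained ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-ratio intervals for a network prediction use a $\chi^2(1)$ threshold because only one constraint is tested. We determine the threshold that is actually needed for overparameterized one-hidden-layer ReLU networks with a budget on the squared weights. The setting is Gaussian regression with $n$ observations in fixed dimension $d$, at an input around which the input density is bounded below. For a fixed budget, the smallest threshold that is valid for all true networks within half of the budget has order $n^{d/(2d+3)}$. This is also the order of the statistic for testing the entire regression function. The worst-case coverage of the $\chi^2(1)$ interval therefore tends to zero, and every uniformly valid recalibration is polynomially too long in the worst case. For $d=1$, the budget that restores validity has order $n^{1/3}$. We also give two examples of vanishing coverage at a fixed true network: one in a narrow gap in the data, and one outside the data for networks of any depth when $d\ge2$.

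## 1 Introduction

A confidence interval for the prediction of a neural network can be built from the values that the network can take without losing much likelihood. Sluijterman, Cator and Heskes (2023) turned this idea into a method, DeepLR. A value is accepted when twice the loss in loglikelihood stays below a $\chi^2(1)$ quantile.

Their appendix derives the $\chi^2(1)$ limit under assumptions that include a smooth likelihood and parameter estimates converging faster than $n^{-1/4}$. They leave open whether these assumptions hold for overparameterized networks, and the way of failing that they describe makes the interval conservative. As future directions, they name a theory that accounts for regularization and a Bartlett correction.

**Contribution.** We show how far that theory can be taken for Gaussian regression with norm-constrained ReLU networks. For wide networks with one hidden layer and a fixed budget, we prove matching bounds of order $n^{d/(2d+3)}$ on the worst-case critical value at an interior input. A single constraint can thus cost a constant fraction of what it costs to fix the whole function. We also find the dependence on the budget over a polynomial range, and the best worst-case length that a corrected threshold can give. The model is well specified throughout.

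**Organisation.** Section 2 explains the main result and discusses related work. Section 3 gives two examples with a fixed true network. Section 4 discusses limitations and open questions. The formal statements and proofs are in the appendix.

## 2 The critical value of the likelihood-ratio interval

### 2.1 Problem formulation

We observe $n$ independent pairs with $Y_i=f_{\theta_0}(X_i)+Z_i$, where the noise $Z_i$ is standard normal. The inputs have a bounded density on the unit ball $\mathbb B\subset\mathbb R^d$. In this section, the density is bounded below around the input of interest $x_0$.

Write $\tilde x=(x,1)$ and $\sigma(t)=\max(t,0)$. We consider the networks
$$f_\theta(x)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot\tilde x),\qquad \Theta_R=\Big\{\theta:\tfrac12\sum_j(a_j^2+|w_j|^2)\le R\Big\},$$
of any width $m\ge n+2$. The *budget* $R$ is the constrained form of weight decay. We fit over $\Theta_R$ with $R\ge2$ and assume $\theta_0\in\Theta_1$, so the truth uses at most half of the budget.

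Twice the log likelihood ratio for the hypothesis $f_{\theta_0}(x_0)=c$ is
$$T(c)=\min_{\theta\in\Theta_R:\,f_\theta(x_0)=c}\sum_i(Y_i-f_\theta(X_i))^2-\min_{\theta\in\Theta_R}\sum_i(Y_i-f_\theta(X_i))^2,$$
with $T(c)=\infty$ if $c$ cannot be reached. Put $T_0=T(f_{\theta_0}(x_0))$. The *critical value* $q_\alpha$ is the smallest $q$ such that $\mathbb P(T_0\le q)\ge1-\alpha$ for all $\theta_0\in\Theta_1$.

Three scales appear throughout:
$$h=(nR^2)^{-1/(2d+3)},\qquad N=h^{-d},\qquad \nu=\frac NR=\sqrt n\,h^{3/2}=\Big(\frac{n^d}{R^3}\Big)^{1/(2d+3)}.$$

### 2.2 High-level idea

A wide network can always use spare budget to fit noise. This lowers the residual sum of squares by an amount of order $N$, so one unit of budget is worth about $\nu$.

Suppose the true function is a spike at $x_0$ of height and width about $r$. Such a spike takes a constant amount of budget, however small $r$ is. That budget goes to neurons whose kinks pass close to $x_0$, and these are of little use for fitting noise. Following the spike gains only about $nr^{d+2}$.

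When this gain is a small fraction of $\nu$, the fitted network ignores the spike. Imposing the true value at $x_0$ forces the network to pay for it, and $T_0$ becomes of order $\nu$.

### 2.3 Distribution of the test statistic

Theorem 1 makes this precise. For large $n$ and a small constant $c_\alpha>0$,
$$q_\alpha\asymp\Big(\frac{n^d}{R^3}\Big)^{1/(2d+3)}\qquad\text{whenever } 2\le R\le c_\alpha n^{1/(2d+1)}.$$
No logarithmic factors are lost. For fixed $R$, this is the order $n^{d/(2d+3)}$ of the statistic that tests the whole function.

In the other direction, for $2\le R\le n$, the statistic $T_0$ is at most a $\chi^2(1)$-dominated variable plus a term with mean $O(\nu)$. For $d=1$ the two bounds locate the transition. The worst-case coverage of the $\chi^2(1)$ interval tends to zero if $R\ll n^{1/3}$, and is at least $1-\alpha-o(1)$ if $n^{1/3}\ll R\le n$.

### 2.4 Correcting and calculating the test statistic

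A Bartlett correction or a bootstrap changes the threshold, but the interval still contains the fitted value. Corollary 1 shows that, for fixed $R$, every such interval that is valid over $\Theta_1$ has worst-case length at least of order
$$n^{-\frac{d+3}{(d+2)(2d+3)}}.$$
The threshold $q_\alpha$ attains this order. A local average gives a valid interval of the smaller order $n^{-1/(d+2)}$.

DeepLR approximates the constrained fit by interpolating between the fitted network and a perturbed one. Suppose the fitted network is an exact maximizer, the perturbed one lies in $\Theta_R$, and the interpolation weight lies in $[0,1]$. By convexity, the approximate statistic is then at least $T(c)$. Our lower bounds for one hidden layer therefore apply to it too.

### 2.5 Related work

*Extensions of Wilks' theorem* give a bounded statistic for one parameter in many large models. Examples are monotone functions (Banerjee and Wellner, 2001), smoothing splines under conditions on the bias (Shang and Cheng, 2013), and high-dimensional logistic regression (Sur et al., 2019).

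*Convex constraints* can break the $\chi^2(1)$ bound. Batlle et al. (2023), the closest work, show this for a linear functional under nonnegativity constraints, and give a negative result in growing dimension. Han et al. (2022) prove normal approximations for testing a point against a convex set, or a subspace against a cone. Neither paper treats networks.

*Redundant neurons* inflate the statistic for testing the whole function. Fukumizu (2003) proves a lower bound of order $\log n$ for networks of fixed size. We know of no earlier polynomial lower bound, or sharp order, for the statistic of a single network prediction.

*Estimation theory* supplies the scale $N$. It comes from the entropy bounds of Siegel and Xu (2024) and appears in the risk bounds of Parhi and Nowak (2023). Interpolating neurons in parameter space, as in our Lemma 2, is the idea of Siegel and Xu. The scaling of the cost of a spike is known from Ongie et al. (2020).

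*Pointwise inference* provides the device of hiding a spike (Low, 1997). The tension between global and pointwise accuracy is studied by Cai et al. (2007), and sup-norm rates of least squares estimators by Peng (2026). The new step here is a lower bound on the likelihood that the constrained network must give up (Proposition 1).

## 3 Examples

The true network in Theorem 1 changes with $n$. In the following examples it is fixed.

### 3.1 A gap in the data

The toy examples of Sluijterman et al. have two clusters of inputs separated by a gap. Let the inputs be uniform on $\{x\in\mathbb B:|x_1|\ge\rho\}$, and take the three-neuron network
$$f_{\theta_0}(x)=\tfrac15\big[\sigma(x_1+\rho)-2\sigma(x_1)+\sigma(x_1-\rho)\big]=\tfrac15(\rho-|x_1|)_+ .\tag{1}$$
The data cannot distinguish $f_{\theta_0}$ from $-f_{\theta_0}$. In the middle of the gap, a valid interval must therefore have length at least $\rho/5$ with probability at least $1-2\alpha$.

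Theorem 2 shows that, for fixed $R$ and a small fixed $\rho$, the $\chi^2(1)$ interval there has length only $O(R\rho^2)$. Its coverage tends to zero.

### 3.2 Deep networks outside the data

Let $d\ge2$. Consider networks $f_\theta(x)=W_L\sigma(\cdots\sigma(W_1\tilde x))$ with $L\ge2$ layers of unrestricted width, subject to
$$\frac1L\sum_{l=1}^L\|W_l\|_F^2\le1.\tag{2}$$
Suppose that $\tilde x_0\cdot\tilde x<0$ on the support of the inputs. For instance, the inputs may satisfy $x_1\ge1/2$ while $x_0=(-4,0,\dots,0)$.

Theorem 3 gives a true network with one neuron per layer for which $T_0$ lies between the orders $n^{1/2-3/(4d)}$ and $n^{1/2}$. This network satisfies (2) strictly, but uses most of the budget.

## 4 Discussion and conclusion

For norm-constrained networks, counting constraints does not determine the size of the test statistic. A prediction competes with the noise for a shared budget, and the statistic records the cost of that competition.

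Theorem 1 is a worst-case result and makes no lower-bound claim for a fixed true network at a typical input. All results concern exact maximizers, a hard budget, known noise variance and fixed $d$. They do not contradict the theorem of Sluijterman et al., whose smoothness and consistency assumptions we do not impose.

### 4.1 Future work

- *Larger budgets.* For $d\ge2$ and $R\gg n^{1/(2d+1)}$ we prove no lower bound, so the budget that restores validity remains unknown.
- *Depth.* The exponents in Theorem 3 differ by $3/(4d)$, and interior inputs remain open for deep networks.
- *Other regularizers.* A fixed penalty coefficient and early stopping need a separate analysis.

## References

- Banerjee, M. and Wellner, J. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* 29.
- Batlle, P., Patil, P., Stanley, M., Owhadi, H. and Kuusela, M. (2023). Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: Resolving the Burrus conjecture. arXiv:2310.02461.
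- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Cai, T., Low, M. and Zhao, L. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli* 13.
- Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31.
- Garnaev, A. and Gluskin, E. (1984). The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277.
- Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.
- Han, Q., Sen, B. and Shen, Y. (2022). High dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. arXiv:2010.03145.
- Low, M. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.
- Mao, T., Siegel, J. and Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
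- Ongie, G., Willett, R., Soudry, D. and Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*.
- Parhi, R. and Nowak, R. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. arXiv:2109.08844.
- Peng, J. (2026). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.
- Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. arXiv:1212.6788.
- Siegel, J. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.
- Sluijterman, L., Cator, E. and Heskes, T. (2023). Likelihood-ratio-based confidence intervals for neural networks. arXiv:2308.02221.
- Sur, P., Chen, Y. and Candès, E. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. arXiv:1706.01191.
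- Vapnik, V. (1998). *Statistical Learning Theory*. Wiley.

## Appendix A: Proof of theorems

We use the following assumptions.

- **A1:** The inputs are i.i.d. with a density $p_X\le\bar p$ supported in $\mathbb B$.
- **A2:** $p_X\ge\underline p>0$ on an axis-parallel cube $Q\subset\mathbb B$.
- **A3:** $Y_i=f_{\theta_0}(X_i)+Z_i$, with i.i.d. standard normal $Z_i$ independent of the inputs.

Unless stated otherwise, constants depend only on $d$, $\bar p$, $\underline p$ and the side of $Q$. This includes those hidden in $\lesssim$ and $\asymp$.

**Theorem 1.** *Assume A1–A3, let $x_0$ be the centre of $Q$, and use the networks of Section 2.1. There are constants $c_0,C_0>0$ and input events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that the following hold for large $n$, conditionally on inputs in $\Omega_n$.*

*(a) If $2\le R\le c_0n^{1/(2d+1)}$, there is a $\theta_0\in\Theta_1$, not depending on the inputs, with*
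$$\mathbb P(T_0\ge c_0\nu)\ge1-3e^{-c_0\nu}.$$

*(b) If $2\le R\le n$ and $\theta_0\in\Theta_1$, then $T_0\le\xi+\Delta$, where $\xi$ is stochastically smaller than $\chi^2(1)$, $\Delta\ge0$ and $\mathbb E\Delta\le C_0\nu$. Moreover, for $t>0$,*
$$\mathbb P\big(\sqrt{T_0}>\sqrt{1+C_0\nu}+t\big)\le e^{-t^2/2}.$$

*(c) In the range of (a), for every $\theta_0\in\Theta_1$, twice the log likelihood ratio for the hypothesis $f=f_{\theta_0}$ has mean $\asymp N$.*

Since $Rh=(R^{2d+1}/n)^{1/(2d+3)}$ and $\nu=h^{1-d}/(Rh)\ge1/(Rh)$, the quantity $\nu$ is large when $R\le c_\alpha n^{1/(2d+1)}$. The claims of Section 2.3 thus follow from the theorem.

**Corollary 1.** *In the setting of Theorem 1, fix $R\ge2$ and $\alpha\in(0,1)$, and put $\ell_n=n^{-(d+3)/((d+2)(2d+3))}$. Suppose an interval contains the prediction of a maximum likelihood estimator and has coverage at least $1-\alpha$ for all $\theta_0\in\Theta_1$. Then, for some $\theta_0\in\Theta_1$ depending on $n$, its length is $\gtrsim\ell_n$ with probability at least $1-\alpha-o(1)$.*

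*On $\Omega_n$, the interval $\{c:T(c)\le q_\alpha\}$ has length $\lesssim\ell_n$, and a valid interval of length $\lesssim n^{-1/(d+2)}$ exists. Constants may depend on $R$ and $\alpha$.*

**Theorem 2.** *There are $c_3,C_3>0$, depending only on $d$, with the following property. Fix $R\ge2$ and $0<\rho\le c_3/R$, and take the inputs and true network of Section 3.1 with noise as in A3. Let $|x_0|\le1/2$ and $|x_{0,1}|\le\rho/2$. Then $f_{\theta_0}(x_0)\ge2C_3R\rho^2$ and*
$$\mathbb P\Big(T(c)\ge c_3\rho N\ \text{ for all } |c|\ge C_3R\rho^2\Big)\to1.$$

**Theorem 3.** *Assume A1–A3 and $d\ge2$, and let $\tilde x_0\cdot\tilde x<0$ on the support of $p_X$. Define $T$ with infima over the networks of Section 3.2, for a fixed $L\ge2$. There is a fixed $\theta_0$, with one neuron per layer and strict inequality in (2), such that*
$$T_0=O_p(n^{1/2})\qquad\text{and}\qquad 1/T_0=O_p\big(n^{-1/2+3/(4d)}\big).$$

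Our strategy is to bound $T(c)$ from below for pure noise, and then to add a spike that is too small to change this bound. We comment on the assumptions at the end.

### A.1 Notation

We identify a function with its vector of values at $X_1,\dots,X_n$. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are the unnormalized Euclidean ones, and $\Pi_K$ is the projection onto $K$.

Write $\sigma_w(x)=\sigma(w\cdot\tilde x)$. Let $V$ be the set of functions $g_\mu=\int\sigma_w\,d\mu(w)$, where $\mu$ is a signed measure on the sphere $S^d$ with total variation at most 1.

By homogeneity, $\Theta_R$ represents exactly the $m$-term networks with $\sum_j|a_j||w_j|\le R$. By Carathéodory's theorem, each $g\in RV$ agrees with such a network at $X_1,\dots,X_n,x_0$. We may therefore compute $T$ over $RV$. We write $T(c;y)$ to display the response vector, and put
$$G(K)=\|Z\|^2-\operatorname{dist}(Z,K)^2=\max_{g\in K}\{2\langle Z,g\rangle-\|g\|^2\},\qquad\Phi(R)=\mathbb E\,G(RV).$$

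Let $\Omega_n$ be the event that every slab, ball and axis-parallel cube $S$ satisfies
$$\tfrac n2\,\mathbb P(X_1\in S)-C\log n\le\#\{i:X_i\in S\}\le2n\,\mathbb P(X_1\in S)+C\log n.$$
These classes have finite VC dimension. The relative deviation inequalities (Vapnik, 1998) give $\mathbb P(\Omega_n)\to1$ for a suitable $C$.

From now on, $n$ is large and we condition on inputs in $\Omega_n$. Then
$$\#\{i:|w\cdot\tilde X_i|\le t\}\lesssim nt\qquad(w\in S^d,\ t\ge n^{-2/3}).\tag{3}$$
Indeed, for $t<1/2$ the set $\{x\in\mathbb B:|w\cdot\tilde x|\le t\}$ is empty or lies in a slab of width $8t$.

We use two standard Gaussian facts (Boucheron et al., 2013):

- A 1-Lipschitz function $F(Z)$ has variance at most 1 and satisfies $\mathbb P(F-\mathbb EF>t)\le e^{-t^2/2}$.
- If $\mathbb P(Z\in A)\ge1/2$, then $\mathbb P(\operatorname{dist}(Z,A)>t)\le\mathbb P(Z_1>t)$.

### A.2 Four lemmas

**Lemma 1.** *Let $K'\subset K\subset\mathbb R^n$ be nonempty, compact and convex. Put $D(y)=\operatorname{dist}(y,K')^2-\operatorname{dist}(y,K)^2$.*

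*(a) The function $\sqrt D$ is 1-Lipschitz.*

*(b) Let $\mathcal K\subset\mathbb R^n\times\mathbb R^k$ be compact, convex and symmetric about the origin. Suppose $K$ is its projection on $\mathbb R^n$ and $K'=\{v:(v,0)\in\mathcal K\}$. Then $\mathbb ED(Z)\le k$. If $k=1$, then $D(Z)$ is stochastically smaller than $\chi^2(1)$.*

*Proof.* The optimality condition for the projection gives
$$\|y-g\|^2\ge\|y-\Pi_Ky\|^2+\|g-\Pi_Ky\|^2\qquad(g\in K).\tag{4}$$
Since $\nabla D=2(\Pi_Ky-\Pi_{K'}y)$, we get $\|\nabla D\|\le2\sqrt D$. This proves (a).

For (b), first let $k=1$. Define $D_\pm$ like $D$, with $K'$ replaced by $\{v:(v,t)\in\mathcal K\text{ for some }t\text{ with }\pm t\ge0\}$. The segment joining the two corresponding minimizers in $\mathcal K$ meets $t=0$. By convexity, $D\le\max(D_+,D_-)$.

We also have $\min(D_+,D_-)=0$ and $D_-(y)=D_+(-y)$. The set $A=\{D_+=0\}$ therefore has Gaussian measure at least $1/2$. By (a), $\sqrt{D_+}\le\operatorname{dist}(\cdot,A)$. Hence $\mathbb P(D(Z)>t^2)\le2\,\mathbb P(Z_1>t)$, as claimed.

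For general $k$, impose the constraints one at a time. Each intermediate set is symmetric and convex. ∎

For $x_0\in\mathbb B$, let $S_\delta=\{w\in S^d:|w\cdot\tilde x_0|\le\delta\}$. Let $V_\delta$ be the part of $V$ given by measures on $S_\delta$. Note that $V_2=V$.

**Lemma 2.** *Let $0<\delta\le2$, and let $s\in[n^{-2/3},1]$ be a power of two. There is a compact convex set $V_\delta'\subset V_\delta$ with the following two properties.*

*(a) For every compact convex symmetric $K$ and every $\beta>0$,*
$$\mathbb E\,G(K+\beta V_\delta)\le\mathbb E\,G(K+\beta V'_\delta)+C(\delta+s)s^{-d}.$$

*(b) For every odd 1-Lipschitz map $U:\mathbb R^n\to\mathbb R^n$,*
$$\mathbb E\max_{g\in V'_\delta}\langle U(Z),g\rangle\le C\sqrt n\,s^{3/2}.$$

*Proof.* Write $s=2^{-J}$. Let $p_{j,z}$ be the multilinear hat functions of the grid $2^{-j}\mathbb Z^{d+1}$. They are nonnegative and sum to one.

Let $\mathcal Z_j$ contain the nodes $z$ whose hat function does not vanish identically on $S_\delta$. These nodes lie within $O(2^{-j})$ of $S_\delta$, which is a band of width $O(\delta)$ on the sphere. Comparing volumes gives an integer $M\asymp(\delta+s)s^{-d}$ with $|\mathcal Z_{J+i}|\le M2^{id}$ for all $i\ge0$.

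Put $I_j\sigma_w=\sum_zp_{j,z}(w)\sigma_z$ and $e_{j,z}=\sigma_z-I_{j-1}\sigma_z$. The grids are nested, so $I_j\sigma_w-I_{j-1}\sigma_w=\sum_zp_{j,z}(w)e_{j,z}$. For $g_\mu\in V_\delta$ we obtain the uniformly convergent expansion
$$g_\mu=\sum_{z\in\mathcal Z_J}a_{J,z}\sigma_z+\sum_{j>J}\sum_{z\in\mathcal Z_j}a_{j,z}e_{j,z},\qquad a_{j,z}=\int p_{j,z}\,d\mu,\quad|a_j|_1\le1.$$

Interpolation is exact on cells where $w\mapsto\sigma_w(x)$ is linear. Thus $|e_{j,z}(x)|\lesssim2^{-j}\,\mathbf 1\{|z\cdot\tilde x|\le C2^{-j}\}$. Since $z$ is within $O(s)$ of $S^d$, (3) gives
$$\|e_{j,z}\|\le b_j:=C2^{-j}\sqrt{ns}.$$

We use the theorem of Garnaev and Gluskin (1984). For $1\le k\le M'$, the space $\mathbb R^{M'}$ has a subspace of codimension at most $k$ on which
$$|a|_2^2\le Ck^{-1}\log(eM'/k)\,|a|_1^2.$$

Define $V'_\delta$ by the following linear constraints on $\mu$. First, $a_J=0$. Second, for $i\ge1$, the vector $a_{J+i}$, padded with zeros, lies in such a subspace with $M'=M2^{id}$ and $k=\lfloor M2^{-i}\rfloor$. No constraint is imposed when $k=0$.

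There are at most $2M$ constraints, and each is the integral of a continuous function against $\mu$. Lemma 1(b) gives (a).

For every $i\ge1$ we now have $|a_{J+i}|_2^2\le Ci2^i/M$. When $k=0$, this follows from $|a|_2\le1<2^i/M$.

Fix $j=J+i$ and put $\xi_z=\langle U(Z),e_{j,z}\rangle/b_j$. This is odd and 1-Lipschitz in $Z$, so $\mathbb E(|\xi_z|-\tau)_+^2\le4e^{-\tau^2/2}$ for $\tau\ge0$. Furthermore,
$$\sum_za_{j,z}\xi_z\le\tau+|a_j|_2\Big(\sum_z(|\xi_z|-\tau)_+^2\Big)^{1/2}.$$
Take $\tau^2=2(d+2)i$. The expected maximum of the left side is then at most
$$\tau+C\big(i\,2^{i(d+1)}e^{-\tau^2/2}\big)^{1/2}\lesssim\sqrt i.$$
Finally, $\sum_{i\ge1}b_{J+i}\sqrt i\lesssim\sqrt n\,s^{3/2}$, which proves (b). ∎

Fix a smooth radial function $0\le\varphi\le1$ that is supported in the open unit ball and equals 1 on the ball of radius $1/2$.

**Lemma 3.** *There is an $\eta\in(0,1]$ such that the following hold on $\mathbb B$.*

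*(a) For $0<r\le1$ and $x_0\in\mathbb B$, the spike $\eta r\varphi((\cdot-x_0)/r)$ lies in $V$.*

*(b) Cut $Q$ into cubes of side $s$ with centres $z_i$, and put $\varphi_i=\varphi(2(\cdot-z_i)/s)$. Then $\eta s^{(d+3)/2}\sum_i\epsilon_i\varphi_i\in V$ for all signs $\epsilon_i$. If $ns^d\ge\log^2n$, the vectors $\varphi_i$ are orthogonal and $\|\varphi_i\|^2\asymp ns^d$.*

*(c) Each $g\in V$ is uniformly within $6/\sqrt m$ of some $f_\theta$ with $\theta\in\Theta_1$.*

*Proof.* (a) Fourier inversion in polar coordinates gives $\varphi(x)=\int_{S^{d-1}}F(\omega\cdot x)\,d\omega$, where $\hat F(t)$ is a constant times $|t|^{d-1}\hat\varphi(te_1)$. Both $F$ and $F'$ are bounded. Also $F''\in L^1(\mathbb R)$, because its Fourier transform lies in $H^1(\mathbb R)$.

For $F_r(t)=rF(t/r)$ and $|t|\le2$,
$$F_r(t)=F_r(-2)+F_r'(-2)\,\sigma(t+2)+\int_{-2}^2F_r''(b)\,\sigma(t-b)\,db.$$
The total mass of the coefficients is bounded uniformly in $r$. Substitute $t=\omega\cdot(x-x_0)$ and integrate over $\omega$. All neurons that occur have bounded weights, and the constant function is itself a neuron.

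(b) The supports are disjoint, so $\sum_i\epsilon_i\varphi_i$ has $L^2$ norm $O(1)$ and $H^{d+3}$ norm $O(s^{-d-3})$. By Cauchy–Schwarz, its $H^{(d+3)/2}$ norm is $O(s^{-(d+3)/2})$. By Theorem 1 of Mao et al. (2024), the unit ball of $H^{(d+3)/2}(\mathbb B)$ lies in $CV$. The claim about $\|\varphi_i\|$ follows from the definition of $\Omega_n$.

(c) Sample $m$ signed neurons from the measure representing $g$ and average them. Symmetrization and the contraction inequality bound the expected uniform error by
$$\frac4m\,\mathbb E\sup_{x\in\mathbb B}\Big|\sum_j\epsilon_jw_j\cdot\tilde x\Big|\le\frac{4\sqrt2}{\sqrt m}.\qquad∎$$

**Lemma 4.** *We have $\Phi(R)\lesssim N$ if $1\le R\le n+1$. We have $\Phi(R)\gtrsim N$ if $R\ge1$ and $nh^d\ge\log^2n$.*

*Proof.* For the upper bound, apply Lemma 2 with $\delta=2$, $K=\{0\}$, $U(Z)=Z$ and $s\in(h/2,h]$. Here $s\ge n^{-2/3}$ because $R\le n+1$. This gives $\Phi(R)\lesssim h^{-d}+R\sqrt n\,h^{3/2}=2N$.

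For the lower bound, use Lemma 3(b) with $s\in[h,2h]$. Note that $Rh^{(d+3)/2}=\sqrt{N/n}$. For $\gamma\le\eta$, the function
$$g=\gamma\sqrt{N/n}\,\sum_i\operatorname{sign}\langle Z,\varphi_i\rangle\,\varphi_i$$
therefore lies in $RV$. It satisfies $\mathbb E[2\langle Z,g\rangle-\|g\|^2]\ge(\gamma/C-C\gamma^2)N$. Take $\gamma$ small. ∎

### A.3 The test statistic under pure noise

Call $\delta\in(0,1]$ *admissible* for $x_0\in\mathbb B$ if $n\delta^d\ge\log^2n$ and $p_X\ge\underline p$ on the $2^d$ cubes
$$x_0+\frac{\delta}{3\sqrt d}\,\{v:2\le\epsilon_lv_l\le3\text{ for all }l\},\qquad\epsilon\in\{\pm1\}^d.$$
Each cube then contains $\gtrsim n\delta^d$ inputs. The centroids of these groups of inputs lie one in each open orthant around $x_0$, so $x_0$ is in their convex hull.

Hence there is a probability vector $\kappa$ on the inputs within distance $\delta$ of $x_0$, with barycentre $x_0$ and $\|\kappa\|^2\lesssim1/(n\delta^d)$.

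For $w\in S^d$, the neuron $\sigma_w$ is 1-Lipschitz. If $w\notin S_\delta$, it is affine on the ball of radius $\delta$ around $x_0$. Consequently
$$|g_\mu(x_0)-\langle\kappa,g_\mu\rangle|\le\delta\,|\mu|(S_\delta).\tag{5}$$

**Proposition 1.** *There are $c_1,C_1>0$ with the following property. Let $2\le R\le n^{1/(2d+1)}$, let $\delta$ be admissible, and let $C_1R(\delta+h)\le\beta\le R$. For each $t>0$, with probability at least $1-3e^{-t^2/2}$,*
$$\inf_{|c|\ge2\beta\delta}\sqrt{T(c;Z)}\ \ge\ c_1\min\Big\{\sqrt{\beta\nu},\ \beta\delta\sqrt{n\delta^d}\Big\}-1-t.$$

*Proof. Step 1: the value of a unit of budget.* Put $\hat g=\Pi_{RV}Z$ and $u=Z-\hat g$. Both are odd and 1-Lipschitz in $Z$. Let $\hat\nu=\max_{g\in V}\langle u,g\rangle$.

Optimality gives $\langle u,\hat g\rangle=R\hat\nu$. Expanding the square, every vector $g$ satisfies
$$\|Z-g\|^2-\|Z-\hat g\|^2\ge2R\hat\nu-2\langle u,g\rangle.\tag{6}$$
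Thus $G(ARV)-G(RV)\le2(A-1)R\hat\nu$ for $A>1$.

Here $h\ge n^{-1/(2d+1)}$, so Lemma 4 applies to both $R$ and $AR$ for any constant $A$. Replacing $R$ by $AR$ multiplies $N$ by $A^{2d/(2d+3)}$. For a large constant $A$ we get $\Phi(AR)-\Phi(R)\ge N$, and so
$$\mathbb E\hat\nu\ge c_2\nu\qquad\text{with }c_2=1/(2A).$$

*Step 2: budget spent near $x_0$ is largely lost.* Put
$$K_\beta=(R-\beta)V+\beta V_\delta\subset RV,\qquad D_\beta=G(RV)-G(K_\beta).$$
Apply Lemma 2 with $s$ comparable to a small constant times $h$. Since $\nu=\sqrt n\,h^{3/2}$, we can arrange that $\hat\nu'=\max_{g\in V'_\delta}\langle u,g\rangle$ has mean at most $c_2\nu/2$.

Every $g\in(R-\beta)V+\beta V'_\delta$ satisfies $\langle u,g\rangle\le(R-\beta)\hat\nu+\beta\hat\nu'$. For these $g$, the right side of (6) is at least $2\beta(\hat\nu-\hat\nu')$. Lemma 2(a) now gives
$$\mathbb ED_\beta\ge c_2\beta\nu-C(\delta+h)R\nu\ge c_2\beta\nu/2,$$
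provided $C_1$ is large.

By Lemma 1(a), $\sqrt{D_\beta}$ is 1-Lipschitz, so its mean is at least $\sqrt{\mathbb ED_\beta}-1$. With probability at least $1-e^{-t^2/2}$,
$$\sqrt{D_\beta}\ge\sqrt{c_2\beta\nu/2}-1-t.$$

*Step 3: two ways to reach $c$.* Let $\mu$ have total variation at most $R$, and suppose $|g_\mu(x_0)|\ge2\beta\delta$.

If $|\mu|(S_\delta)\ge\beta$, then $g_\mu\in K_\beta$. Its residual sum of squares exceeds the minimum by at least $D_\beta$.

Otherwise, (5) gives $|\langle\kappa,g_\mu\rangle|\ge\beta\delta$. By (4), the square root of the excess is then at least
$$\|g_\mu-\hat g\|\ge\frac{\beta\delta-|\langle\kappa,\hat g\rangle|}{\|\kappa\|}.$$
The variable $\langle\kappa,\hat g\rangle/\|\kappa\|$ is odd and 1-Lipschitz in $Z$. Its absolute value exceeds $t$ with probability at most $2e^{-t^2/2}$.

Neither exceptional event depends on $\mu$. Combining the two cases proves the claim. ∎

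### A.4 Proof of Theorem 1

*(a)* We will choose constants $A\ge1$, then $\varepsilon\le1$, then $c_0\le1$. Define $r$ by $nr^{d+2}=\varepsilon\nu$.

Since $Rh\le1$, we have $r=h(\varepsilon Rh)^{1/(d+2)}\le h\le n^{-1/(2d+3)}$ and $\nu\ge1$. It follows that $nr^d\ge\varepsilon n^{2/(2d+3)}$ and $nr^2\to\infty$.

Let $f_{\theta_0}$ be the approximation from Lemma 3(c) of the spike in Lemma 3(a). The spike is supported on $\lesssim nr^d$ inputs, and $m\ge n$. Therefore
$$\|f_{\theta_0}\|\le C_2\sqrt{\varepsilon\nu}+6,\qquad f_{\theta_0}(x_0)\ge\tfrac34\eta r,$$
where $C_2$ does not depend on $A$ or $\varepsilon$.

Take $\delta=Ar$, which is admissible for large $n$, and $\beta=\eta/(4A)$. Then
$$2\beta\delta=\tfrac12\eta r,\qquad\beta\delta\sqrt{n\delta^d}=\tfrac14\eta A^{d/2}\sqrt{\varepsilon\nu}.$$
Choose $A$ with $c_1\eta A^{d/2}/4\ge3C_2$, and then $\varepsilon$ with $c_1\sqrt\beta\ge3C_2\sqrt\varepsilon$. For small $c_0$, the product $Rh$ is so small that $C_1R(\delta+h)\le C_1(A+1)Rh\le\beta$, and also $C_2\sqrt{\varepsilon\nu}\ge14$.

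Lemma 1(a) gives $\sqrt{T(c;Y)}\ge\sqrt{T(c;Z)}-\|f_{\theta_0}\|$. Apply Proposition 1 with $t=C_2\sqrt{\varepsilon\nu}/2$. With probability at least $1-3e^{-C_2^2\varepsilon\nu/8}$,
$$\inf_{|c|\ge\eta r/2}\sqrt{T(c;Y)}\ge\tfrac32C_2\sqrt{\varepsilon\nu}-7\ge C_2\sqrt{\varepsilon\nu}.\tag{7}$$
The true value is among these $c$. Decreasing $c_0$ once more gives (a).

*(b)* Since $f_{\theta_0}\in V$,
$$(R-1)V\subset RV-f_{\theta_0}\subset(R+1)V.\tag{8}$$
Let $K'=\{v\in(R-1)V:v(x_0)=0\}$. Then $T_0\le\xi+\Delta$, where
$$\xi=G((R-1)V)-G(K'),\qquad\Delta=G((R+1)V)-G((R-1)V).$$
Lemma 1(b) shows that $\xi$ is stochastically smaller than $\chi^2(1)$.

Scaling a maximizer by $t\in[0,1]$ shows that $\Phi(tR)\ge t\,\Phi(R)$. Hence $\mathbb E\Delta\le2\Phi(R+1)/(R+1)\lesssim\nu$, by Lemma 4. The tail bound follows because $\sqrt{T_0}$ is 1-Lipschitz in $Z$ and has mean at most $\sqrt{1+C_0\nu}$.

*(c)* This statistic equals $G(RV-f_{\theta_0})$. Apply (8) and Lemma 4. ∎

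### A.5 Proof of Corollary 1

Take the true network from A.4, for which $r\asymp\ell_n$. The statistic $T$ vanishes at the prediction of any maximum likelihood estimator. On the event (7), that prediction is therefore smaller than $\eta r/2$, while the true value is at least $3\eta r/4$. An interval containing both has length at least $\eta r/4$.

If $T(c)\le q_\alpha$, then (4) and (5) give
$$|c-\langle\kappa,\Pi_{RV}Y\rangle|\le R\delta+\|\kappa\|\sqrt{q_\alpha}.$$
With $\delta=\ell_n$ and $q_\alpha\lesssim\nu$, the right side is $\lesssim\ell_n$.

Finally, by (5), the interval $\langle\kappa,Y\rangle\pm(\delta+z_{1-\alpha/2}\|\kappa\|)$ is valid for all $\theta_0\in\Theta_1$. Take $\delta=n^{-1/(d+2)}$, and report the whole line outside $\Omega_n$. ∎

### A.6 Proof of Theorem 2

For $\rho\le1/8$, A1 and A2 hold with constants depending only on $d$. The network (1) has budget $(2+2\sqrt{1+\rho^2})/5\le1$. It vanishes on the inputs, so $Y=Z$.

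For small $c_3$ and large $n$, the scale $\delta=3\sqrt d\,\rho$ is admissible, because its cubes lie in $\mathbb B$ and avoid the gap. Moreover $h\le\delta$, so $\beta=2C_1R\delta\le R$ is allowed in Proposition 1.

We have $2\beta\delta=C_3R\rho^2$ with $C_3=36dC_1$. Also $\beta\nu=2C_1\delta N$, whereas $\beta^2n\delta^{d+2}$ has order $n\gg N$. Proposition 1, with $t\to\infty$ slowly, gives the bound on $T(c)$. Finally, $f_{\theta_0}(x_0)\ge\rho/10\ge2C_3R\rho^2$ when $c_3\le1/(20C_3)$. ∎

### A.7 Proof of Theorem 3

Constants may now depend on $L$ and $x_0$. Let $\mathcal V$ be the set of networks satisfying (2). By rescaling the layers, this is the set of networks with $\prod_l\|W_l\|_F\le1$. Put $\mathcal V'=2^{-L/2}\mathcal V$. We need three facts.

1. Placing two balanced networks side by side shows that $\mathcal V'+\mathcal V'\subset\mathcal V$.
2. Passing $g=\sigma(g)-\sigma(-g)$ through the extra layers multiplies the product of norms by at most $2^{L/2}$. Hence $2^{-L}V\subset\mathcal V'$ on the inputs.
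3. The supremum $\Gamma=\sup_{f\in\mathcal V}\langle Z,f\rangle$ has mean $\lesssim\sqrt n$. Indeed, Theorem 1 of Golowich et al. (2018) bounds the Rademacher average $\mathbb E\sup_f\sum_i\epsilon_if(v_i)$ of such networks at points $v_i\in\mathbb R^{d+1}$ by $(\sqrt{2L\log2}+1)(\sum_i|v_i|^2)^{1/2}$. By homogeneity, we may apply it with $v_i=|Z_i|\tilde X_i$.

Let $e=\tilde x_0/|\tilde x_0|$. By compactness, there is a $\gamma\in(0,1)$ with $e\cdot\tilde x\le-\gamma|\tilde x|$ on the support. Take
$$f_{\theta_0}=(1-\varepsilon)\,\sigma_e,\qquad\varepsilon=\gamma^22^{-L-1}.$$
This network vanishes on the inputs. Thus $Y=Z$ and $T_0\le2\Gamma=O_p(\sqrt n)$.

Let $f\in\mathcal V$ satisfy $f(x_0)=f_{\theta_0}(x_0)$, and scale it so that all $\|W_l\|_F\le1$. Then $|\sigma(W_1e)|\ge1-\varepsilon$.

Call a row $w$ of $W_1$ *active* if $w\cdot\tilde X_i>0$ for some $i$. Write such a row as $w=ae+v$ with $v\perp e$. If $a>0$, activity forces $a\gamma\le|v|\sqrt{1-\gamma^2}$. In all cases, $\sigma(w\cdot e)^2\le(1-\gamma^2)|w|^2$. Therefore
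$$(1-\varepsilon)^2\le1-\gamma^2\sum_{w\text{ active}}|w|^2,\qquad\text{so}\qquad\sum_{w\text{ active}}|w|^2\le2^{-L}.$$
Deleting the inactive rows shows that $f$ agrees on the inputs with an element of $\mathcal V'$.

Let $g_1$ be this element if $\|Z-f\|\le\|Z\|$, and let $g_1=0$ otherwise. Then $\|Z-g_1\|\le\|Z-f\|$ and $\|g_1\|^2\le2\langle Z,g_1\rangle\le2\Gamma$.

Fix $A\ge1$ and work on the event $\Gamma\le A\sqrt n$, whose probability is at least $1-C/A$. Use Lemma 3(b) with $M$ cubes, where $32A\sqrt n\le M\lesssim A\sqrt n$. Put $v_i=\varphi_i/\|\varphi_i\|$.

With probability tending to one, $\sum_i|\langle Z,v_i\rangle|\ge M/2$. Also $\sum_i|\langle g_1,v_i\rangle|\le\sqrt M\,\|g_1\|\le M/4$. By fact 2, the function
$$g_2=2^{-L}\eta\,s^{(d+3)/2}\sum_i\operatorname{sign}\langle Z-g_1,\varphi_i\rangle\,\varphi_i$$
lies in $\mathcal V'$ on the inputs. By fact 1, $g_1+g_2$ lies in $\mathcal V$. Moreover,
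$$\|Z-g_1\|^2-\|Z-g_1-g_2\|^2\ge C^{-1}\sqrt n\,s^{3/2}-Cns^{d+3}.$$

Since $s\asymp(A\sqrt n)^{-1/d}$, the first term has order $n^{1/2-3/(4d)}$ and the second has the smaller order $n^{1/2-3/(2d)}$. The bound is uniform in $f$, so it is a lower bound for $T_0$. As $A$ is arbitrary, the theorem follows. ∎

### A.8 Comments on the assumptions

A1 ensures that few inputs lie near any kink, which gives Lemma 2. A2 provides a region in which spare budget can be spent on noise. A3 is needed for the concentration and isoperimetric inequalities.

The width $m\ge n+2$ makes the set of fitted values convex. Deep networks need not have this property, which is why Theorem 3 uses a different argument and is not sharp.

The restriction $R\lesssim n^{1/(2d+1)}$ enters in Step 2 of Proposition 1. There, the $O(Nh)$ constraints imposed on the neurons near $x_0$ must cost less than the $\nu=N/R$ that a unit of budget is worth.
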